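# Targeted Maximum Likelihood Learning beyond the Donsker Condition: A Sharp $n^{-1/6}$ Threshold for Uniformly Convergent Sieve Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a density is fitted by maximum likelihood on a sieve and is then targeted, on the same sample, towards a linear parameter in a convex model. The efficiency theorem of van der Laan and Rubin (2006) needs a Donsker condition, which for sieve estimators corresponds to a rate of convergence faster than $n^{-1/4}$. In this article we determine how far this rate can be relaxed.

We consider bounded linear parameters in convex models whose tangent space projection is bounded in supremum norm. The initial estimator is assumed to converge uniformly at a rate $\eta$. Its sieve is assumed to lie, to first order, in a space of dimension and leverage $O(n\eta^2)$. We show that $\eta=o(n^{-1/6})$ then suffices for efficiency. The sieve may be an arbitrary nonconvex subset of this space, and the likelihood may carry an arbitrary fixed penalty. If the maximum is only attained up to $\Delta\le\eta^2$, the condition becomes $\eta^3+\eta\sqrt\Delta=o(n^{-1/2})$.

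We prove a matching lower bound. In one fixed model, and at one fixed distribution, the targeted maximum likelihood estimator has a bias of exact order $\eta^3+\eta\sqrt\Delta$. We also show that the threshold returns to $n^{-1/4}$ if only an $L^2$ rate and the dimension are controlled. The upper bound rests on a resampling inequality for maximizers of empirical criteria which needs no smoothness or stability of the maximizer. We also apply it to a treatment specific mean with a binary outcome and an estimated treatment mechanism.

## 1 Introduction

Let $O_1,\ldots,O_n$ be an i.i.d. sample from a distribution $P_0$ whose density $p_0$ belongs to a convex model $\mathcal M$, and let $P_n$ be the empirical distribution. Let $\Psi$ be a linear real valued parameter with efficient influence curve $D(p)$, and put $\psi_0=\Psi(p_0)$. The targeted maximum likelihood estimator (targeted MLE) of van der Laan and Rubin (2006) starts at an initial estimator $p_n^0$ and iterates

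$$p_n^{k+1}=(1+\epsilon_kD(p_n^k))\,p_n^k,\qquad \epsilon_k=\arg\max_\epsilon P_n\log(1+\epsilon D(p_n^k)).\tag{1}$$

A limit $p_n^\infty$ which solves $P_nD(p)=0$ satisfies

$$\Psi(p_n^\infty)-\psi_0=P_nD(p_0)+(P_n-P_0)\{D(p_n^\infty)-D(p_0)\}.\tag{2}$$

The last term is the only obstacle to efficiency, and Theorem 1 of their article controls it by a Donsker condition. Consider a sieve of dimension $n\eta^2$, on which the estimation error is of order $\eta$. The same empirical process argument bounds the last term by $O_P(\eta^2)$, and so asks for $\eta=o(n^{-1/4})$.

That argument applies to every initial estimator. The initial estimators proposed by van der Laan and Rubin, however, are maximum likelihood estimators on sieves. To first order, such an estimator depends on the data through scores of the model. The difference $D(p)-D(p_0)$ is orthogonal to all of these scores. One may therefore hope that the likelihood is unable to overfit the last term of (2).

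We show that this is true by exactly one order in $\eta$. Assume the uniform rate and leverage conditions of Section 2 and the boundedness conditions of Section 4.1. Suppose that $p_n^0$ maximizes a penalized log-likelihood over one sieve, up to an error $\Delta\le\eta^2$. Then efficiency holds for all such estimators if and only if

$$\eta^3+\eta\sqrt\Delta=o(n^{-1/2}).\tag{3}$$

For $\Delta=\eta^2$ this is the familiar condition $\eta=o(n^{-1/4})$. For exact maximizers it is $\eta=o(n^{-1/6})$, which corresponds to dimension $o(n^{2/3})$. For an estimator attaining the uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ of a $\beta$-smooth function of $d$ variables, the requirement $\beta>d/2$ becomes $\beta>d/4$.

### 1.1 Organization of this article.

In Section 2 we define the class of initial estimators. In Section 3 we prove the resampling inequality, and deduce that maximum likelihood selection has only a third order effect on statistics orthogonal to the scores. In Section 4 we apply this to linear parameters in convex models and to the treatment specific mean. Section 5 contains the lower bounds, and Section 6 is a discussion.

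### 1.2 Overview of related literature.

Sample splitting avoids Donsker conditions by changing the estimator (Klaassen, 1987; Zheng and van der Laan, 2011; Chernozhukov et al., 2018). Our subject is the original estimator, which uses the full sample. General results for full sample estimators restrict the complexity of the initial estimator (Belloni et al., 2014; van der Laan, 2017), or assume that it is stable when one observation is replaced (Chen et al., 2022). We allow complexity beyond the $n^{-1/4}$ range and assume no stability.

The closest results concern smooth estimators in growing dimension. A barrier at dimension $\sqrt n$ appears in Portnoy (1988), Cattaneo et al. (2019) and Portier and Segers (2019). Lei and Ding (2021) reach dimension $n^{2/3}$, up to logarithms, by correcting the bias of least squares covariate adjustment. Lin et al. (2024) reach essentially the same dimension by jackknifing smooth Z-estimators.

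It is also known from explicit expansions that orthogonality can reduce or cancel a bias term. See Newey and Smith (2004) for empirical likelihood, and Newey and Robins (2018) for series regression. Such expansions are not available for subset selection or for other discontinuous maximizers. Our upper bound covers these estimators and involves no bias correction.

The proof combines three older devices: exchangeable pairs (Stein, 1986), the cyclic monotonicity of maximizers (Rockafellar, 1966), and the study of a maximizer through concentration of perturbed maxima, in the spirit of Chatterjee (2014). We are not aware of an earlier form of Lemma 2.

## 2 Likelihood based initial estimators.

We assume that $p_0$ is positive on the sample space. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2(P_0)$ norm, $|\cdot|$ for the Euclidean norm, and $Z_n=P_n-P_0$. The deterministic sequences $\eta$, $\Delta$ and $J$ satisfy

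$$\sqrt n\,\eta\to\infty,\qquad \eta^2\log n\to0,\qquad 0\le\Delta\le\eta^2,\qquad \log(2J)\le n\eta^2.\tag{4}$$

The constants $L$ and $C$ do not depend on $n$, and $C$ may change from line to line. All inequalities are for large $n$.

A sieve $\mathcal M_s$ is a nonrandom set of densities, which may depend on $n$. Its local part is

$$\mathcal F_s=\{t=p/p_0-1:\ p\in\mathcal M_s,\ \|t\|\le\eta\}.$$

We call the sieve *regular* if there are a finite dimensional linear space $\mathcal S$ of bounded functions with $P_0$-mean zero, and a map $\tau:\mathcal F_s\to\mathcal S$, such that

$$\|f\|^2\le Ln\eta^2\|f\|_2^2\quad\text{for all }f\in\mathcal S,\tag{5}$$

$$\|t-t'-\{\tau(t)-\tau(t')\}\|\le L\eta\,\|t-t'\|\quad\text{for all }t,t'\in\mathcal F_s.\tag{6}$$

Let $u=(u_1,\ldots,u_q)^\top$ be an orthonormal basis of $\mathcal S$. Condition (5) says that the leverage $|u(o)|^2$ is at most $Ln\eta^2$. Integrating gives $q\le Ln\eta^2$. Every subset of a regular sieve is regular.

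**Definition 1** *Let $\mathcal M_1,\ldots,\mathcal M_J$ be regular sieves with nonrandom penalties $\pi_s:\mathcal M_s\to[0,\infty)$. We call $p_n^0$ a likelihood estimator of type $(\eta,\Delta,J)$ if there is a data dependent index $s_n$ such that, with probability tending to one, $p_n^0\in\mathcal M_{s_n}$, $\|p_n^0/p_0-1\|\le\eta$, and*

$$P_n\log p_n^0-\pi_{s_n}(p_n^0)\ \ge\ \sup_{p\in\mathcal M_{s_n}}\{P_n\log p-\pi_{s_n}(p)\}-\Delta.$$

The selector $s_n$ is arbitrary. In particular, it can be likelihood based cross-validation, applied before or after targeting.

**Example 1 (Linear and log-linear sieves)** Let $\mathcal B$ be a linear space which contains the constants and satisfies $\|b\|^2\le Cn\eta^2\|b\|_2^2$. Histograms and fixed order splines on a regular grid with $O(n\eta^2)$ cells have this property if $p_0$ is bounded away from zero and infinity on a cube. For such $p_0$, every set of densities in $\mathcal B$ is regular. Indeed, take $\tau(t)=t-a$ for a fixed $a\in\mathcal F_s$.

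Every set of densities proportional to $e^b$, $b\in\mathcal B$, is also regular, with $\tau(t)=b-P_0b$. To see this, put $x=\log(1+t)-\log(1+t')$. Then $\|x-(t-t')\|\le C\eta\|t-t'\|$ and $\tau(t)-\tau(t')=x-P_0x$. Since $P_0(t-t')=0$, (6) follows.

Thus Definition 1 covers best subset selection, nonconvex penalties and shape constraints within $\mathcal B$, whenever the resulting estimator has uniform rate $\eta$.

We will use a standard maximal inequality. Call a metric space $(X,d)$ *small* if, for every $0<\delta\le1$, it can be covered by $(C/\delta)^{Cn\eta^2}$ balls of radius $\delta\eta$. By (6), $\tau$ changes distances by at most a factor two, and its range lies in a ball of radius $C\eta$ in $(\mathcal S,\|\cdot\|)$. The volume bound therefore shows that $\mathcal F_s$ is small. So is a product of a bounded number of sets $\mathcal F_s$ and intervals $[-C\eta,C\eta]$.

**Lemma 1** *Let $X$ be small, and suppose that $\|\xi_x\|\le M\eta$ and $\|\xi_x-\xi_{x'}\|\le Md(x,x')$ for all $x,x'\in X$. Then, for $z\ge0$,*

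$$\Pr\Big(\sup_x|Z_n\xi_x|>CM\eta(\eta+z/\sqrt n)\Big)\le2e^{-z^2}.$$

*In particular, $E\sup_x|Z_n\xi_x|^2\le CM^2\eta^4$, and the maximum of $J^2$ such suprema is $O_P(M\eta^2)$.*

**Proof.** By Hoeffding's inequality, $Z_n$ has sub-Gaussian increments for the metric $\|\cdot\|/\sqrt n$. In this metric the class, with the zero function added, has diameter at most $2M\eta/\sqrt n$ and entropy integral at most $CM\eta^2$. The first claim is the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). The others follow from it and (4). □

## 3 Maximum likelihood selection has a third order effect on statistics orthogonal to the scores.

### 3.1 A resampling inequality.

For Gaussian statistics, orthogonality can be exploited by rotating one statistic into the other, which preserves their joint distribution. The following lemma provides a substitute for this rotation. We replace one observation at a time, at a rate which depends on the other observations. An antisymmetric kernel ensures that the distribution of the sample is preserved exactly.

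**Lemma 2** *Let $\{\ell_t\}$ be a finite family of functions with $P_0\ell_t=0$ and $\|\ell_t\|\le b$. Let $\hat t$ be a measurable maximizer of $P_n\ell_t-c(t)$, where the $c(t)$ are arbitrary constants. Let $K$ be a bounded measurable kernel such that, for all $o,o'$,*

$$K(o,o')=-K(o',o),\qquad P_0K(\cdot,o')=0,\qquad P_0|K(\cdot,o')|\le\alpha.$$

*Put $h=n^{-1}\sum_jK(\cdot,O_j)$. Then*

$$\big|E\,P_0(h\ell_{\hat t})\big|\ \le\ E\big[P_0|h|\;Z_n\ell_{\hat t}+Z_n(|h|\ell_{\hat t})\big]+\frac{3b\alpha}{n}.\tag{7}$$

**Proof.** Let $F=\max_t\{P_n\ell_t-c(t)\}$. Let $O'\sim P_0$ be independent of the sample, and let $F_i$ be the value of $F$ after $O_i$ is replaced by $O'$. Evaluating the new criterion at $\hat t$ gives

$$F_i-F\ge n^{-1}\{\ell_{\hat t}(O')-\ell_{\hat t}(O_i)\}.\tag{8}$$

The function $h_i=n^{-1}\sum_{j\ne i}K(\cdot,O_j)$ depends on neither $O_i$ nor $O'$. Define the weights

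$$\omega_i=h_i(O')+|h_i(O')|+|h_i(O_i)|\ge0.$$

We claim that

$$E\sum_i\omega_i(F_i-F)=0.\tag{9}$$

Exchanging $O_i$ and $O'$ preserves $|h_i(O')|+|h_i(O_i)|$ and changes the sign of $F_i-F$. Hence this part of $\omega_i$ contributes zero. Next, $E\,h_i(O')F=0$ because $P_0h_i=0$. Finally, the same exchange gives $E\,h_i(O')F_i=E\,h_i(O_i)F$, and by antisymmetry

$$\sum_ih_i(O_i)=n^{-1}\sum_{i\ne j}K(O_i,O_j)=0.$$

This proves (9).

Multiply (8) by $\omega_i$, sum over $i$, and integrate over $O'$. By (9),

$$0\ge E\,\frac1n\sum_i\Big\{P_0(h_i\ell_{\hat t})+P_0(|h_i|\ell_{\hat t})-\ell_{\hat t}(O_i)P_0|h_i|-|h_i(O_i)|\,\ell_{\hat t}(O_i)\Big\}.$$

We have $h_i(O_i)=h(O_i)$, since $K(o,o)=0$. Also $P_0|h_i-h|\le\alpha/n$. Replacing $h_i$ by $h$ therefore changes the right side by at most $3b\alpha/n$. This gives (7) without the absolute value. Applying the result to $-K$ completes the proof. □

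The right side of (7) involves the centered measure $Z_n$, whereas the left side involves $P_0$. This is where a factor $\eta$ will be gained.

### 3.2 The third order bound.

Define

$$r_n=\eta^3+\eta\Big\{\Delta+\eta\sqrt{\log(2J)/n}\Big\}^{1/2}.$$

By (4), $\eta\sqrt{\log(2J)/n}\le r_n$. We have $r_n=o(n^{-1/2})$ exactly when

$$\eta^3\sqrt{n\log(2J)}\to0\quad\text{and}\quad n\eta^2\Delta\to0.\tag{10}$$

**Theorem 1** *Assume (4). Let $p_n^0=(1+t^0)p_0$ be a likelihood estimator of type $(\eta,\Delta,J)$. Let $B$ be a linear operator on the bounded measurable functions, with $\|Bf\|\le L\|f\|$ and $\|Bf\|_2\le L\|f\|_2$. Suppose that every $Bf$ has mean zero under $p_0$ and under every density in the sieves. Then*

$$P_nBt^0=O_P(r_n).$$

**Proof.** We first fix a sieve whose local part $\mathcal F$ is nonempty, and regard its penalty $\pi$ as a function of $t$. Fix $a\in\mathcal F$. For $|\lambda|\le2$ define

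$$T(t)=P_nB(t-a),\qquad F_\lambda=\sup_{t\in\mathcal F}\{P_n\log(1+t)-\pi(t)+\lambda T(t)\}.$$

The main step is to prove that

$$E(F_\lambda-F_0)\le C|\lambda|\,\eta^2(\eta+|\lambda|).\tag{11}$$

The set $\{(t,\pi(t)):t\in\mathcal F\}$ is separable. By monotone convergence, it suffices to prove (11) with both suprema restricted to the same finite subset of $\mathcal F$, with $C$ independent of that subset. We may assume $q\ge1$, since otherwise $\mathcal F=\{a\}$.

Let $\hat t$ attain $F_\lambda$. Then $F_\lambda-F_0\le\lambda T(\hat t)$, so it suffices to show

$$|E\,T(\hat t)|\le C\eta^2(\eta+|\lambda|).\tag{12}$$

*Choice of the kernel.* The estimator $\hat t$ is a maximizer as in Lemma 2, with

$$\ell_t=\log(1+t)-P_0\log(1+t)+\lambda B(t-a).$$

These functions are $C$-Lipschitz in $t$, and

$$\|\ell_t\|\le C\eta,\qquad \|\ell_t-t\|\le C\eta(\eta+|\lambda|).$$

Let $y=(Bu_1,\ldots,Bu_q)^\top$, and let $w$ be the vector obtained by stacking $u$ and $y$. Apply the two bounds on $B$ to $c^\top u$, for unit vectors $c$. This gives

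$$P_0w=0,\qquad \sup_o|w(o)|^2\le Cn\eta^2,\qquad P_0ww^\top\preceq CI.$$

We take

$$K(o,o')=u(o)^\top y(o')-y(o)^\top u(o').$$

It satisfies the conditions of Lemma 2 with $\alpha\le C\sqrt n\,\eta$. With $\bar u=P_nu$, $\bar y=P_ny$ and $H=|P_nw|$, we have

$$h=\bar y^\top u-\bar u^\top y,\qquad \|h\|_2\le CH,\qquad EH^2\le C\eta^2.$$

*The right side of (7).* Its last term is at most $C\eta^2/\sqrt n\le C\eta^3$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$E\big[P_0|h|\,|Z_n\ell_{\hat t}|\big]\le C\eta^3.$$

For the remaining term we use

$$|Z_n(|h|\ell_{\hat t})|\le HG,\qquad G=\sup_{|c|\le1,\ t\in\mathcal F}\big|Z_n(|c^\top w|\,\ell_t)\big|.$$

Let $\Lambda$ be the largest eigenvalue of $P_nww^\top$. The functions $|c^\top w|\ell_t$ have $L^2(P_n)$ norm at most $C\Lambda^{1/2}\eta$. Their $L^2(P_n)$ distances are at most

$$C\Lambda^{1/2}(\eta|c-c'|+\|t-t'\|).$$

The index set is small for the metric in parentheses. Symmetrization, followed by Dudley's inequality conditionally on the sample, gives $EG^2\le C\eta^4E\Lambda$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives

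$$E\Lambda\le(e-1)\lambda_{\max}(P_0ww^\top)+n^{-1}\sup_o|w(o)|^2\log(2q).$$

This is bounded, by (4). Hence $E[HG]\le C\eta^3$, and Lemma 2 yields

$$|E\,P_0(h\ell_{\hat t})|\le C\eta^3.\tag{13}$$

*The left side of (7).* Write $\tau(t)-\tau(a)=\theta(t)^\top u$, and define $\rho(t)$ by

$$t=a+\theta(t)^\top u+\rho(t).$$

By (6), $\rho$ is $L\eta$-Lipschitz and $\|\rho(t)\|\le2L\eta^2$. The vector $y$ has mean zero under both $p_0$ and $(1+t)p_0$, so $P_0(yt)=0$. Moreover, $\bar y^\top\theta(t)=T(t)-Z_nB\rho(t)$. Therefore

$$P_0(h\ell_t)=T(t)+\bar y^\top P_0(ua)+\bar y^\top P_0(u\rho(t))-Z_nB\rho(t)+P_0(h(\ell_t-t)).$$

The second term does not depend on $t$ and has expectation zero. The third is at most $CH\eta^2$ in absolute value, by Bessel's inequality. For the fourth, Lemma 1 with $M=C\eta$ gives $E\sup_t|Z_nB\rho(t)|\le C\eta^3$. The fifth is at most $CH\eta(\eta+|\lambda|)$ in absolute value. Together with (13), this proves (12), and hence (11).

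*Conclusion.* Replacing one observation changes $F_\lambda-F_0$ by at most $C\eta/n$. Fix a nonrandom $0<\lambda\le2$. By the bounded differences inequality, (11) and a union bound, we have simultaneously for all $J$ sieves

$$F_{\pm\lambda}-F_0\le C\lambda\eta^2(\eta+\lambda)+O_P\big(\eta\sqrt{\log(2J)/n}\big).$$

On the event in Definition 1, the selected sieve satisfies

$$\pm\lambda T(t^0)\le F_{\pm\lambda}-F_0+\Delta.$$

Choose $\lambda=\eta^{-1}\{\Delta+\eta\sqrt{\log(2J)/n}\}^{1/2}$, which is at most $2$ by (4). This gives $T(t^0)=O_P(r_n)$. Finally, by Hoeffding's inequality, the maximum of $|P_nBa|$ over the $J$ base points is $O_P(\eta\sqrt{\log(2J)/n})=O_P(r_n)$. □

## 4 Efficiency of the targeted MLE without a Donsker condition.

### 4.1 Linear parameters in convex models.

Let $\mathcal V$ be a linear space of bounded measurable functions, closed under uniform limits, and let $f$ be bounded. We consider the fixed model and parameter

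$$\mathcal M=\{p:\ Pv=0\text{ for all }v\in\mathcal V\},\qquad \Psi(p)=Pf.$$

We assume that the $L^2(P_0)$ projection onto the closure of $\mathcal V$ has a linear version $\Pi$ which maps bounded functions into $\mathcal V$, and that

$$\|\Pi\xi\|\le L\|\xi\|\ \text{ for all bounded }\xi,\qquad \sigma^2=P_0D_0^2>0,\tag{14}$$

where $D_0=f-\psi_0-\Pi f$. The bound on $\Pi$ holds when $\Pi$ is a finite signed sum of conditional expectations. For example, a known treatment mechanism gives $\Pi\xi=E_0(\xi\mid A,W)-E_0(\xi\mid W)$.

For $\|t\|\le1/(2L)$, let $M_t$ denote multiplication by $t$, and define

$$v(t)=\sum_{j\ge1}(-\Pi M_t)^jD_0\in\mathcal V,\qquad D_t=D_0+v(t)-P_0(tD_0).$$

Then $\Pi\{(1+t)(D_0+v(t))\}=0$ almost everywhere. If $p=(1+t)p_0\in\mathcal M$, it follows that $D_t$ is orthogonal in $L^2(P)$ to $\mathcal V$ and to the constants. Hence $(1+\epsilon D_t)p\in\mathcal M$ for small $\epsilon$. Since $D_t$ differs from $f$ by a constant and an element of $\mathcal V$, it is the efficient influence curve at $p$. We use this version of $D(p)$ in (1).

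**Theorem 2** *Assume (4) and (14). Let $p_n^0$ be a likelihood estimator of type $(\eta,\Delta,J)$ whose sieves lie in $\mathcal M$. With probability tending to one, the ratios $p_n^k/p_0$ defined by (1) converge uniformly. Uniformly over $2\le k\le\infty$,*

$$\Psi(p_n^k)-\psi_0=P_nD(p_0)+O_P(r_n).$$

*In particular, under (10) the targeted MLE is asymptotically efficient at $p_0$. For exact maximization over one sieve, it suffices that $\eta=o(n^{-1/6})$.*

**Proof.** Put $B\xi=-\Pi(D_0\xi)$. This operator satisfies the conditions of Theorem 1, after enlarging $L$. On a ball $\|t\|\le C\eta$, the map $t\mapsto D_t$ is $C$-Lipschitz, and $t\mapsto v(t)-Bt$ is $C\eta$-Lipschitz and vanishes at zero. Both facts follow term by term from the series for $v$.

Write $p_n^k=(1+t^k)p_0$ and $e_k=P_nD_{t^k}$. Then

$$t^{k+1}=U(t^k,\epsilon_k),\qquad U(t,\epsilon)=t+\epsilon(1+t)D_t,$$

$$\Psi(p_n^k)-\psi_0=P_0(t^kD_0)=P_nD_0+P_nv(t^k)-e_k.\tag{15}$$

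We work on the event that $\|t^0\|$, $|P_nD_0|$, $|P_nD_0^2-\sigma^2|$ and $|P_nBD_0|$ are all at most $\eta$. Its probability tends to one. On this event $|e_0|\le C_0\eta$ for a constant $C_0$. Put $C_1=1+8C_0\|D_0\|/\sigma^2$.

Suppose that $\|t^k\|\le C_1\eta$ and $|e_k|\le C_0\eta$. The score $P_n\{D_{t^k}/(1+\epsilon D_{t^k})\}$ equals $e_k$ at $\epsilon=0$. Its derivative is $-\sigma^2+O(\eta)$ for $\epsilon=O(\eta)$. Since the log-likelihood is concave in $\epsilon$,

$$\epsilon_k=\sigma^{-2}e_k(1+O(\eta)),\qquad \|t^{k+1}-t^k-\epsilon_kD_0\|\le C\eta|\epsilon_k|.$$

It follows that

$$\begin{aligned}e_{k+1}&=e_k+P_n\{v(t^{k+1})-v(t^k)\}-P_0\{(t^{k+1}-t^k)D_0\}\\&=e_k+\epsilon_k\{P_nBD_0-\sigma^2+O(\eta)\}=O(\eta|e_k|).\end{aligned}$$

In particular, $|e_{k+1}|\le|e_k|/2$ and $\|t^{k+1}-t^k\|\le4\|D_0\||e_k|/\sigma^2$. By the choice of $C_1$, the supposition therefore holds for every $k$, by induction. We obtain

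$$\|t^k\|\le C_1\eta,\qquad |e_k|+|\epsilon_k|+\|t^{k+1}-t^k\|\le(C\eta)^{k+1}.\tag{16}$$

Hence $t^k$ converges uniformly, and $|e_k|+\|t^k-t^2\|\le C\eta^3$ for $2\le k\le\infty$. By (15), it remains to bound $P_nv(t^2)$, where $t^2$ is the second iterate.

Consider the map

$$(t,\epsilon,\epsilon')\mapsto v\big(U(U(t,\epsilon),\epsilon')\big)-Bt-(\epsilon+\epsilon')BD_0$$

on $\mathcal F_s\times[-C\eta,C\eta]^2$. It is $C\eta$-Lipschitz and bounded by $C\eta^2$, because the same is true of $U(t,\epsilon)-t-\epsilon D_0$ and of $v(t)-Bt$. Its values lie in $\mathcal V$, and so have $P_0$-mean zero. Lemma 1 gives

$$P_nv(t^2)=P_nBt^0+(\epsilon_0+\epsilon_1)P_nBD_0+O_P(\eta^3).$$

The first term is $O_P(r_n)$ by Theorem 1. The second is $O_P(\eta/\sqrt n)=O_P(r_n)$. □

### 4.2 Example: the treatment specific mean with an estimated treatment mechanism.

Theorem 1 also applies outside convex models, when different factors of the likelihood are fitted separately. Let $O=(W,A,Y)$ with $A,Y\in\{0,1\}$. Suppose that $g_0(W)=P_0(A=1\mid W)$ and $Q_0(W)=E_0(Y\mid A=1,W)$ are bounded away from zero and one. The parameter is $\psi_0=P_0Q_0$. Its efficient influence curve is $f(Q_0,g_0)-\psi_0$, where

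$$f(Q,g)=\frac{A(Y-Q)}{g}+Q.$$

Given estimators $Q_n$ and $g_n$, let $Q_n^*$ be the maximum likelihood fit, among the treated, of the submodel $\operatorname{logit}Q=\operatorname{logit}Q_n+\epsilon/g_n$. The targeted MLE is $\psi_n=P_nQ_n^*$.

Let $p_Q$ denote $p_0$ with $Q_0$ replaced by $Q$, and define $p_g$ in the same way. Maximizing $P_n\log p_Q$ or $P_n\log p_g$ is ordinary binary regression. Sieves of logistic regressions $\operatorname{logit}Q=b(W)$, with $b$ in a space $\mathcal B$ as in Example 1, are regular, with $\tau=A(Y-Q_0)b$. For $g$ one takes $\tau=(A-g_0)b$. In both cases (6) follows from the mean value theorem.

**Theorem 3** *Assume (4) and the setting of this subsection. If $p_{Q_n}$ and $p_{g_n}$ are likelihood estimators of type $(\eta,\Delta,J)$, then*

$$\psi_n-\psi_0=Z_nf(Q_0,g_0)+P_0\frac{(g_n-g_0)(Q_n^*-Q_0)}{g_n}+O_P(r_n).$$

Under (10), only the usual product remainder is left. It vanishes in a randomized trial with $g_n=g_0$.

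**Proof.** With probability tending to one, the score for $\epsilon$ is $O(\eta)$ at zero, and its derivative is bounded above by a negative constant in a fixed neighborhood of zero. Hence its root satisfies $|\epsilon_n|\le C\eta$, and $\psi_n=P_nf(Q_n^*,g_n)$. The displayed product term equals $P_0f(Q_n^*,g_n)-\psi_0$. It remains to bound $Z_n\{f(Q_n^*,g_n)-f(Q_0,g_0)\}$.

Put $t_Q=p_Q/p_0-1$ and $t_g=p_g/p_0-1$. Then $t_Q(W,1,1)=Q/Q_0-1$ and $t_g(W,1,1)=g/g_0-1$. Define

$$B_1\xi=\Big(1-\frac A{g_0}\Big)Q_0\,\xi(W,1,1),\qquad B_2\xi=-\frac{A(Y-Q_0)}{g_0}\,\xi(W,1,1),$$

and put $\zeta=(1-A/g_0)Q_0(1-Q_0)/g_0$. Let $\operatorname{logit}Q_\epsilon=\operatorname{logit}Q+\epsilon/g$. The difference

$$f(Q_\epsilon,g)-f(Q_0,g_0)-B_1t_Q-B_2t_g-\epsilon\zeta$$

is pointwise a smooth function of $(Q-Q_0,g-g_0,\epsilon)$. It vanishes to second order at zero, and its second derivatives are uniformly bounded near zero. It is therefore $C\eta$-Lipschitz in $(t_Q,t_g,\epsilon)$ and bounded by $C\eta^2$. By Lemma 1, it contributes $O_P(\eta^3)$.

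Both operators are bounded in $\|\cdot\|$ and in $\|\cdot\|_2$. Every $B_1\xi$ has mean zero under every $p_Q$, and every $B_2\xi$ has mean zero under every $p_g$. Theorem 1 shows that $Z_nB_1t_{Q_n}$ and $Z_nB_2t_{g_n}$ are $O_P(r_n)$. Finally, $\epsilon_nZ_n\zeta=O_P(\eta/\sqrt n)=O_P(r_n)$. □

## 5 The rate conditions cannot be improved.

Let $O=(W,Y)\in[0,1]\times\{-1,1\}$, where $W$ is known to be uniform, and let $\Psi(p)=E_pY$. Under $P_0$, let $Y$ be a fair sign independent of $W$, so that $\psi_0=0$. The model consists of the densities $(1+m(W)Y)p_0$ with $|m|\le1$.

This model satisfies (14), with $\Pi\xi=E_0(\xi\mid W)-P_0\xi$ and $\sigma^2=1$. We have $D(p)=Y-m(W)$. The iteration (1) and the identity (15) become

$$m^{k+1}=m^k+\epsilon_k\{1-(m^k)^2\},\qquad \Psi(p_n^k)=P_nY-Z_nm^k-e_k.\tag{17}$$

### 5.1 A matching lower bound.

Divide $[0,1]$ into $q=\lceil n\eta^2\rceil$ equal bins. The sieve consists of the functions $m$ which are constant on each bin, with values in $[0,\eta]$. It is convex and contains the truth. It is regular, with $u_j=\sqrt q\,Y\,I(W\in\text{bin }j)$. We use no penalty.

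Let $N_j$ be the number of observations in bin $j$, let $S_j$ be the sum of their $Y$ values, and put $N=n/q$. When all bins are occupied, the maximum likelihood estimator is unique and is given by

$$\hat m_j=\min\{\max(S_j/N_j,0),\eta\}.$$

Our initial estimator is

$$m_j^0=\hat m_j-\frac{\sqrt\Delta}{3}\operatorname{sign}(N_j-N)\,I_j,\qquad I_j=I(\eta/3\le\hat m_j\le2\eta/3).\tag{18}$$

For $\Delta=0$ it is the maximum likelihood estimator itself. Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Theorem 4** *For all sequences $\eta$ and $\Delta$ satisfying (4), formula (18) defines a likelihood estimator of type $(\eta,\Delta,1)$. Its targeted MLE satisfies*

$$\Psi(p_n^\infty)-\psi_0=P_nY+\big(c_1\eta^3+c_2\eta\sqrt\Delta\big)(1+o_P(1))+o_P(n^{-1/2}),$$

*where*

$$c_1=\frac{\varphi(0)-\varphi(1)}2>0,\qquad c_2=\frac13\sqrt{\frac2\pi}\,\{\Phi(2/3)-\Phi(1/3)\}>0.$$

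**Proof.** We have $N\eta^2\to1$, $q\to\infty$ and $N/\log n\to\infty$. We will use three facts about the counts:

$$\max_j\Big|\frac{N_j}N-1\Big|=o_P(1),\qquad \frac1n\sum_j(N_j-N)^2=1+o_P(1),$$

$$\frac1n\sum_j|N_j-N|=\sqrt{2/\pi}\;\eta\,(1+o_P(1)).\tag{19}$$

The first follows from the Chernoff bound. In particular, all bins are occupied with probability tending to one. The second holds because Pearson's statistic has mean $q-1$ and variance at most $2q$. For the third, the mean is given by the central limit theorem and uniform integrability. The variance is $O(1/n)=o(\eta^2)$, by the Efron–Stein inequality.

*The type of the estimator.* Since $\sqrt\Delta\le\eta$, the function $m^0$ lies in the sieve. It differs from $\hat m$ only on bins where the derivative of the log-likelihood vanishes at $\hat m_j$. The second derivative of $\log(1+mY)$ is at most $2$ in absolute value. Hence the loss in $P_n\log p$ is at most $\Delta/9$.

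*The effect of targeting.* By (16) and (17), $m^\infty-m^0-\sum_k\epsilon_k$ is a step function with supremum norm at most $C\eta^3$. By (19), $Z_n(m^\infty-m^0)=O_P(\eta^4)$. Thus

$$\Psi(p_n^\infty)=P_nY-\frac1n\sum_j(N_j-N)\hat m_j+\frac{\sqrt\Delta}{3n}\sum_j|N_j-N|I_j+O_P(\eta^4).\tag{20}$$

We now condition on the counts, which makes the bins independent.

*The first sum in (20).* Its conditional variance is at most $\eta^2n^{-2}\sum_j(N_j-N)^2=o_P(1/n)$. To find its conditional mean, put $\mu(k)=E(\hat m_j\mid N_j=k)$.

Let $S$ be a sum of $k$ independent fair signs, and let $R$ be independent and uniform on $[-1,1]$. We use the Edgeworth expansion for lattice distributions (Feller, 1971, Section XVI.4, Theorem 2). Since the third moment vanishes, it states that the distribution function of $(S+R)/\sqrt k$ is $\Phi+o(k^{-1/2})$, uniformly.

Adding $R$ to $S$ changes the conditional mean of $\min\{\max(S/k,0),\eta\}$, given $S$, only if $S$ is within one of $0$ or of $k\eta$. This event has probability $O(k^{-1/2})$, and the change is at most $1/k$. Therefore, uniformly over $N/2\le k\le2N$,

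$$\mu(k)=\gamma(k)+o(\eta^2),\qquad \gamma(k)=\int_0^\eta\{1-\Phi(x\sqrt k)\}\,dx.$$

If $k/N\to1$, then

$$\gamma'(k)=-\frac{\varphi(0)-\varphi(\eta\sqrt k)}{2k^{3/2}}=-c_1\eta^3(1+o(1)).$$

Since $\sum_j(N_j-N)=0$, we may subtract $\gamma(N)$ from each $\mu(N_j)$. The mean value theorem and the three facts about the counts give

$$\begin{aligned}-\frac1n\sum_j(N_j-N)\mu(N_j)&=c_1\eta^3(1+o_P(1))\frac1n\sum_j(N_j-N)^2+o_P(\eta^2)\frac1n\sum_j|N_j-N|\\&=c_1\eta^3(1+o_P(1)).\end{aligned}$$

*The second sum in (20).* By the central limit theorem, the conditional means of the $I_j$ tend to $\Phi(2/3)-\Phi(1/3)$, uniformly in $j$, in probability. The conditional variance of $n^{-1}\sum_j|N_j-N|I_j$ is $O_P(1/n)=o_P(\eta^2)$. By (19), this term of (20) equals $c_2\eta\sqrt\Delta\,(1+o_P(1))$. □

For example, take $\Delta=0$ and $\eta=cn^{-1/6}$. Then $\sqrt n(\Psi(p_n^\infty)-\psi_0)$ converges in distribution to $N(c_1c^3,1)$. If instead $n^{1/6}\eta\to\infty$, it diverges in probability.

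For $J=1$ we have $r_n\le\eta^3+\eta\sqrt\Delta+(\eta^3n^{-1/2})^{1/2}$. Theorems 2 and 4 therefore give the following result.

**Result 1** *Let $\eta$ and $\Delta$ satisfy (4). Consider all models satisfying (14), and all likelihood estimators of type $(\eta,\Delta,1)$ whose sieve lies in the model. The targeted MLE is efficient in all of these cases if and only if (3) holds. It is root-$n$ consistent in all of these cases if and only if $\eta^3+\eta\sqrt\Delta=O(n^{-1/2})$.*

### 5.2 An $L^2$ rate and a bound on the dimension are not enough.

Definition 1 requires the estimation error to be spread over the sample space. Without such a requirement, exact maximization does not improve on the threshold $n^{-1/4}$.

In the same model, let $\delta\to0$ and $\sqrt n\,\delta\to\infty$. Take $q=\lceil n\delta^2\rceil$ disjoint bins of length $1/(4n)$. Let the sieve consist of the functions $m$ which are constant on each bin, with values in $[0,1/2]$, and which vanish elsewhere. This sieve is convex, has dimension $q$, and contains the truth. All of its members satisfy $\|p/p_0-1\|_2\le\delta$.

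**Result 2** *Let $m^0$ be the maximum likelihood estimator on this sieve, taken to be zero on empty bins. Then, for a constant $c_3>0$,*

$$\Psi(p_n^\infty)-\psi_0=P_nY-c_3\delta^2(1+o_P(1))+o_P(n^{-1/2}).$$

*In particular, the targeted MLE is efficient only if $\delta=o(n^{-1/4})$.*

**Proof.** We have $e_0=P_n(Y-m^0)=O_P(n^{-1/2}+\delta^2)$. With probability tending to one, $|e_0|\le\delta$ and $P_n(m^0)^2\le\delta^2$.

Suppose that $\|m^k-m^0\|\le4\delta$ and $|e_k|\le\delta$. Then $P_n(m^k)^2$ and $P_0(m^k)^2$ are $O(\delta^2)$, and $P_n(Y-m^k)^2=1+O(\delta)$. The score equation and (17) give

$$\epsilon_k=e_k(1+O(\delta)),\qquad e_{k+1}=e_k-\epsilon_kP_n\{1-(m^k)^2\}=O(\delta|e_k|).$$

By induction the supposition holds for all $k$, and

$$\Psi(p_n^\infty)=\Psi(p_n^0)+e_0(1+O(\delta))=P_nY-Z_nm^0+o_P(n^{-1/2}+\delta^2).$$

Here $Z_nm^0=n^{-1}\sum_j(N_j-1/4)m_j^0$. Each summand is nonnegative, and it is positive when the bin holds a single observation with $Y=1$. The counts converge in distribution to a Poisson variable with mean $1/4$, and they have bounded second moments. Hence $EZ_nm^0=c_3\delta^2(1+o(1))$ with $c_3>0$.

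Replacing an observation changes $nZ_nm^0$ only if its old or new value lies in a bin, which has probability $O(\delta^2)$. The change is then at most a constant times one plus the number of other observations in the bins concerned. By the Efron–Stein inequality, $Z_nm^0$ has variance $O(\delta^2/n)=o(1/n)$. □

## 6 Discussion.

For the models and regular sieves considered here, an initial estimator which maximizes a penalized likelihood lowers the uniform rate needed for efficiency from $o(n^{-1/4})$ to $o(n^{-1/6})$. No further improvement is possible, even for an unpenalized estimator on a convex sieve which contains the truth. The gain depends on accurate optimization, since an error $\Delta$ in the log-likelihood can produce a bias of order $\eta\sqrt\Delta$. Selection among polynomially many sieves, by cross-validation or by any other rule, costs only a logarithmic factor in (10).

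We have assumed the uniform rate of the initial estimator, and it has to be verified for each procedure. We have not treated initial estimators with a misspecified limit, or local maxima of the likelihood other than through $\Delta$. We also do not know whether the exponent $1/6$ remains valid when (5) and (6) are replaced by a bound on the entropy in supremum norm. Lemma 2 involves no dimension, but our construction of the kernel $K$ does.
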